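# The Dimension of Quantized Chaotic Maps as Observable Operator Models

Claude

*Autonomous unpublished manuscript*

## Summary

Observable operator models (OOMs) are finite-dimensional, but the systems they are fitted to need not be. We study how many dimensions are needed for a chaotic polynomial map of an interval, observed through a quantizer whose thresholds include the critical points.

An exact finite-dimensional model exists if and only if the map is a Chebyshev polynomial, up to sign and an affine change of coordinate, and every threshold has a finite orbit. In the logistic family this excludes every chaotic parameter $\mu<4$.

We then allow an error $\varepsilon$ in the probability of each word. For almost every chaotic logistic parameter, every such quantizer needs dimension at least of order

$$\log(1/\varepsilon)\,\log\log(1/\varepsilon).$$

For the binary quantizer, a matrix model (possibly with negative probabilities) attains this order, and the singular values of the probability matrix decay as $\exp(-\Theta(n/\log n))$. The benchmark with $\mu=4$ and ten equal cells is exceptional. Its exact dimension is infinite, but accuracy $\varepsilon$ costs only $\Theta(\log(1/\varepsilon))$ dimensions.

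## 1 Introduction

An OOM [14] describes a stochastic process over a finite alphabet by matrix products,

$$P(a_1\cdots a_n)=\mathbf 1^{\mathsf T}\tau_{a_n}\cdots\tau_{a_1}w_0 .$$

OOMs contain the hidden Markov models (HMMs) and can be learned by linear algebra. The standard error analyses, for the error controlling algorithm of Zhao and Jaeger [23] and for later spectral algorithms [10, 13], start from a process of finite dimension.

Zhao and Jaeger remark that real systems seldom have finite dimension, and they suggest choosing the model size from the singular values of the probability matrix. In their experiment with the quantized logistic map, they attribute the weakness of small OOMs to a possibly high "real dimension". This leaves two questions:

- When does a chaotic system have a finite-dimensional OOM?
- When it has none, how fast must the dimension grow with the accuracy?

Let $f$ be a real polynomial of degree at least two that maps a compact interval $I$ into itself. We call $f$ *chaotic* if it has an ergodic invariant probability measure $\nu=\rho\,dx$ with $\int\log|f'|\,d\nu>0$. The logistic map $f(x)=\mu x(1-x)$ on $[0,1]$ is chaotic for a set of parameters of positive Lebesgue measure [15].

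A *quantizer* cuts $I$ at finitely many thresholds into $\ell$ cells with distinct labels. It is *admissible* if every critical point of $f$ in the interior of $I$ is a threshold. We observe the labels along an orbit whose starting point has law $\nu$.

**Theorem 1 (exact dimension).** *A chaotic polynomial map with an admissible quantizer has a finite-dimensional OOM if and only if, after a real affine change of coordinate, $f$ or $-f$ is a Chebyshev polynomial on $[-1,1]$ and every threshold has the form $\cos\pi r$ with $r$ rational. In that case the process is a finite HMM.*

For the second question, let $V=[P(uv)]$ be the infinite probability matrix, with columns indexed by words $u$ and rows by words $v$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values.

A *matrix model* is a function $a_1\cdots a_n\mapsto\xi^{\mathsf T}\tau_{a_n}\cdots\tau_{a_1}w_0$, with no positivity or normalization required. Let $m(\varepsilon)$ be the least dimension of a matrix model that is within $\varepsilon$ of $P$ on every word.

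In the next two theorems $n$ is large, $\varepsilon$ is small, $L=\log(1/\varepsilon)$, and $C$ depends on the map and the quantizer.

**Theorem 2 (typical logistic maps).** *For Lebesgue-almost every chaotic logistic parameter, the following hold.*

(a) *For every admissible quantizer,*
$$\sigma_n\ge e^{-Cn/\log n},\qquad m(\varepsilon)\ge C^{-1}L\log L .$$

(b) *For the binary quantizer with threshold $1/2$,*
$$\sigma_n\le e^{-n/(C\log n)},\qquad m(\varepsilon)\le CL\log L .$$

**Theorem 3 (the benchmark).** *Let $\mu=4$, and use $\ell$ equal cells with $\ell$ even. The dimension is finite for $\ell=2,4$. For $\ell\ge6$,*
$$e^{-Cn}\le\sigma_n\le e^{-n/C},\qquad C^{-1}L\le m(\varepsilon)\le CL .$$

The lower bounds on dimension also apply to any valid OOM or HMM whose expected log-likelihood per symbol is within $\varepsilon$ of that of the true process. The upper bounds are attained by the learning equation, applied to exact probabilities with singular vectors as the adjustable matrices.

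Fitting finite machines to logistic data goes back to Crutchfield and Young [8]. Hofbauer's construction [12] describes the supports of the conditional densities. From it one can see that an infinite critical orbit forces infinite dimension for a logistic map. Supports do not decide the case of finite critical orbits, and they do not account for the factor $\log L$.

For transfer operators of analytic expanding maps there are upper bounds on eigenvalues [4], and lower bounds for a dense set of circle maps [5]. Ruelle [22] describes the spikes of a unimodal invariant density along the critical orbit. These works do not estimate the probability matrix. The closest relatives of Theorem 1 are the rigidity results of Ritt [21], Ji and Xie [16], and Feng and Käenmäki [11]. To our knowledge, Theorems 1–3 are new.

The order $L\log L$ has a simple explanation. The $k$-th point of the critical orbit carries an image of an exponentially small interval at the critical point. At accuracy $e^{-L}$, about $L/k$ Taylor coefficients of a density on that interval matter, and the sum over $k$ is harmonic. The main work is to show that the coefficients vary independently, with bounds, and that different $k$ contribute different dimensions.

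Section 2 relates models, singular values and conditional densities. Section 3 constructs independent densities and proves Theorem 1. Section 4 proves Theorem 2, Section 5 proves Theorem 3, and Section 6 concludes.

## 2 Quantized Maps and Their Probability Matrices

Constants $C>0$ and $\theta\in(0,1)$ may change from line to line. In the proofs $L$ is a large parameter, taken proportional to $\log(1/\varepsilon)$ at the end.

### 2.1 The Basics

For a word $u$, the *cylinder* $[u]$ is the open interval of points whose first $|u|$ iterates lie in the open cells named by $u$. If it is nonempty, $f^{|u|}$ maps it diffeomorphically onto an interval $D_u$. Let $\varphi_u:D_u\to[u]$ be the inverse, and define

$$\mathcal L_u g=(g\circ\varphi_u)\,|\varphi_u'|\ \text{ on }D_u,\qquad \mathcal L_ug=0\ \text{ elsewhere}.$$

Then $\mathcal L_{uv}=\mathcal L_v\mathcal L_u$, and

$$\sum_{|u|=n}\|\mathcal L_ug\|_1=\|g\|_1,\qquad \sum_{|u|=n}\mathcal L_u\rho=\rho,\qquad P(uv)=\int_{[v]}\mathcal L_u\rho . \tag{2.1}$$

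Extend the orbit to a two-sided stationary ergodic sequence $(x_n)$. Let $u_n$ be the *past word* of labels of $x_{-n},\dots,x_{-1}$. Almost surely the intervals $D_{u_n}$ decrease and contain $x_0$. Given $u_n=u$, the density of $x_0$ is $\mathcal L_u\rho/P(u)$.

We use three standard facts.

- **No wandering intervals** [9, Chapters II and IV]. On an interval where all iterates of $f$ are monotone, every orbit tends to a periodic orbit. Hence cylinders shrink to points $\nu$-almost everywhere.
- **Inverse branches** [20, Section 11.2]. Since the Lyapunov exponent is positive, almost surely there is a complex disc around $x_0$ on which all the local inverses of $f^n$ taking $x_0$ to $x_{-n}$ are holomorphic. A holomorphic inverse branch is automatically injective.
- **Koebe's distortion theorem.** Let $\varphi$ be holomorphic and injective on a disc. On a smaller concentric disc, $|\varphi'|$ varies by a bounded factor and $\varphi''/\varphi'$ is bounded, with bounds independent of $\varphi$.

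The first fact has two consequences. If $\rho_n$ is obtained by averaging $\rho$ over each cylinder of length $n$, then

$$\|\rho_n-\rho\|_1\to0 \tag{2.2}$$

by martingale convergence. Also, an element of

$$\mathcal S=\operatorname{span}\{\mathcal L_u\rho\}$$

is determined by its integrals over cylinders. Thus $\dim\mathcal S=\operatorname{rank}V$, which is the minimal OOM dimension [14].

### 2.2 Singular Values and Model Error

Let $V_d$ be the block of $V$ on words of length at most $d$, padded with zeros when necessary. In this subsection we assume

$$P(w)\le C\theta^{|w|}. \tag{2.3}$$

A word $w$ occurs in $|w|+1$ entries of $V$. Hence $V$ has finite Frobenius norm, and

$$\|V-V_d\|_F\le C\theta^d. \tag{2.4}$$

The next proposition collects standard reductions. See [3] for singular value truncation of weighted automata.

**Proposition 1.**

1. *If $\sigma_r(V_d)>\varepsilon\ell^{d+1}$, every matrix model with error at most $\varepsilon$ on words of length at most $2d$ has dimension at least $r$.*
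2. *If $\sum_{n>r}\sigma_n^2\le\varepsilon^2$, then $m(\varepsilon)\le r$.*
3. *If the relative entropy rate of $P$ with respect to a valid OOM $Q$ is at most $\varepsilon$, some OOM of the same dimension has error at most $\sqrt{2d\varepsilon}$ on words of length at most $2d$.*

*Proof.* (1) The model's block has rank at most its dimension. It differs from $V_d$ by at most $\varepsilon\ell^{d+1}$ in norm.

(2) Let $p_u=P(u\,\cdot)$ be the columns of $V$. The shifts $(B_ap)(v)=p(av)$ are contractions for the Euclidean norm, and $B_ap_u=p_{ua}$. Let $\Pi$ be the orthogonal projection onto the first $r$ left singular vectors.

On the range of $\Pi$, use the operators $\Pi B_a$, the initial state $\Pi p_\emptyset$, and evaluation at the empty word. The state errors satisfy

$$e_{ua}=(1-\Pi)p_{ua}+\Pi B_ae_u .$$

The two terms are orthogonal. By induction,

$$\|e_w\|^2\le\sum_u\|(1-\Pi)p_u\|^2=\sum_{n>r}\sigma_n^2 .$$

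(3) By the chain rule, some block of $2d$ symbols has conditional relative entropy at most $4d\varepsilon$ given the preceding word $u$. Average the laws $Q(\cdot\mid u)$ with weights $P(u)$. The result has the same operators as $Q$ and a new initial state. By stationarity, the corresponding average of $P(\cdot\mid u)$ is $P$. Convexity of relative entropy and Pinsker's inequality finish the proof. ∎

*A remark on the learning equation.* If $U,U'$ contain the leading left and right singular vectors and $W_a=B_aV$, the operators in (2) are $(U^{\mathsf T}W_aU')(U^{\mathsf T}VU')^{-1}$. This is the learning equation of [23] without its column-sum normalization.

Our lower bounds come from determinants. Call a function $h$ *accessible* if, for each $n$, some sum $h_n$ of distinct terms $\mathcal L_u\rho$ with $|u|=n$ satisfies $\|h-h_n\|_1\le C\theta^n$. For example, $\rho$ is accessible.

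**Proposition 2.** *Let $h$ be accessible. Suppose that for every large $L$ there are $r\le L^2$ intervals $E_i$ and functions $g_j=\sum_u\alpha_{ju}\mathcal L_uh$ such that*

$$|u|\le CL,\qquad \sum_u|\alpha_{ju}|\le e^{CL},\qquad \Big|\det\Big[\int_{E_i}g_j\Big]_{i,j\le r}\Big|\ge e^{-CLr}.$$

*Then $\sigma_{\lceil r/2\rceil}(V_d)\ge e^{-C'L}$ for some $d\le C'L$. The same holds for every finer quantizer.*

*Proof.* The displayed matrix has norm $e^{O(L)}$. Its determinant has modulus equal to the product of its singular values, so its singular value of index $\lceil r/2\rceil$ is at least $e^{-C_1L}$.

Replace $h$ by $h_n$, and replace $E_i$ by the union of the length-$n$ cylinders inside it. At most two cylinders meet $E_i$ partially, and $0\le\mathcal L_uh_n\le\rho$. Thus the matrix changes in norm by at most $e^{O(L)}\theta^n$. For $n=\lceil C_2L\rceil$ with $C_2$ large, this is below $e^{-C_1L}/2$.

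By (2.1), the new matrix is $A^{\mathsf T}V_dB$, where $d=O(L)$ and $\|A\|,\|B\|\le e^{O(L)}$. This proves the bound. For a finer quantizer, write each coarse word as the union of its refinements. The norms remain $e^{O(L)}$. ∎

## 3 The Exact Dimension

### 3.1 An Analytic Conditional Density

The invariant density may be very irregular. We first extract an analytic part of it by conditioning on the past.

Let $J$ be an open interval and $B$ the complex disc with diameter $J$. Let $\mathcal U$ be the set of words $u$ such that $D_u\supset J$ and $\varphi_u|_J$ extends holomorphically to $B$. This set is closed under taking suffixes. Therefore

$$h_n=\sum_{u\in\mathcal U,\ |u|=n}\mathcal L_u\rho$$

decreases to a function $h$. Call $J$ a *base* if $\int_Jh>0$. Equivalently, with positive probability $x_0\in J$ and all past words belong to $\mathcal U$. Let $\Omega$ be the disc concentric with $B$ of half its radius.

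**Lemma 1.** *If $J$ is a base, then $h|_J$ is positive and extends holomorphically to $B$. There are two words in $\mathcal U$ whose branches $\varphi_1,\varphi_2$ map $\overline\Omega$ into $\Omega$ with disjoint images.*

*Proof.* By (2.1) and (2.2), replacing $\rho$ by $\rho_n$ in $h_n$ does not change the $L^1$ limit. On $J$, the resulting functions are nonnegative combinations of the $|\varphi_u'|=\pm\varphi_u'$, with integral at most one.

By Koebe's theorem, their holomorphic extensions are locally uniformly bounded in $B$, and their values vary by a bounded factor on each compact subinterval of $J$. Montel's theorem gives the first assertion.

On the event defining a base, $|\varphi_{u_n}'(x_0)|\to0$ almost surely, because the Lyapunov exponent is positive. Hence $\operatorname{diam}\varphi_{u_n}(\Omega)\to0$. Since $\rho\ge h>0$ on $J$, the backward orbit visits every subinterval of $J$ infinitely often. Take sufficiently late visits to two disjoint closed subintervals of $\Omega\cap\mathbb R$. ∎

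### 3.2 Two Incompatible Linearizations

Each $\varphi_i$ has a real attracting fixed point $p_i$, with multiplier $0<|\lambda_i|<1$. Its Koenigs coordinate

$$z_i=\lim_{k\to\infty}\lambda_i^{-k}(\varphi_i^{\circ k}-p_i)$$

is bounded and injective on $\Omega$, is real on the real axis, and satisfies $z_i\circ\varphi_i=\lambda_iz_i$.

Call $f$ *exceptional* if it is real-affinely conjugate to plus or minus a Chebyshev polynomial. The first step below is a case of the rigidity in [16, 21], for which we give a direct proof.

**Lemma 2.** *If $f$ is not exceptional, then $\varphi_1,\varphi_2$ can be replaced by compositions of themselves so that $z_1''/z_1'$ and $z_2''/z_2'$ differ at both $p_1$ and $p_2$.*

*Proof.* Suppose first that $z_2$ is an affine function of $z_1$. Let $n_1,n_2$ be the lengths of the two words. The function $\Psi=z_1^{-1}$ satisfies

$$f^{n_i}\circ\Psi=\Psi\circ A_i,\qquad i=1,2,$$

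where $A_1(\zeta)=\zeta/\lambda_1$ and $A_2$ is an expanding real affine map with a nonzero fixed point. The first equation extends $\Psi$ to an entire function.

Since iterates of $f$ commute, $\Psi\circ A_1\circ A_2=\Psi\circ A_2\circ A_1$. The two affine compositions differ by a nonzero real constant, so $\Psi$ has a real period $\omega\ne0$.

Let $\mathcal K$ be the compact set of complex points with bounded $f$-orbit, and put $X=\Psi^{-1}(\mathcal K)$. The closed set $X$ contains $0$. It is invariant under conjugation, multiplication by $\lambda_1^{\pm1}$, and translation by $\omega$. It is therefore invariant under translation by every $\lambda_1^k\omega$, and hence under all real translations.

If $X$ contained a nonreal point, it would contain horizontal lines arbitrarily far above and below the real axis. Periodicity and the maximum principle would make $\Psi$ bounded, which is impossible. So $X=\mathbb R$.

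By Picard's theorem, $\mathcal K$ differs from the compact interval $\Psi(\mathbb R)$ by at most one point. As $\mathcal K$ has no isolated points, it equals this interval. A polynomial with a completely invariant compact real interval is exceptional [6, Section 1.4], a contradiction.

Write $N[z]=z''/z'$. We have shown that $N[z_1]\not\equiv N[z_2]$. The distinct points $\varphi_1^{\circ k}(p_2)$ accumulate in $\Omega$, so the two functions differ at one of them. They therefore differ throughout $\psi(\overline\Omega)$ for a suitable $\psi=\varphi_1^{\circ k}\circ\varphi_2^{\circ k'}$.

Replace $\varphi_i$ by $\psi\circ\varphi_i^{\circ q}$. The new fixed points lie in $\psi(\overline\Omega)$, and the new coordinates satisfy

$$N[\tilde z_i]=\big(N[\tilde z_i\circ\psi]\circ\varphi_i^{\circ q}\big)(\varphi_i^{\circ q})'+N[\varphi_i^{\circ q}].$$

As $q\to\infty$, the first term tends to zero by Koebe's theorem, and the second tends to $N[z_i]$. Both limits are locally uniform, so a large $q$ works. ∎

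### 3.3 Building Polynomials from the Past

**Lemma 3.** *Suppose $f$ is not exceptional and $J$ is a base. For $1\le j\le n$ there is a real combination $G_j=\sum_u\alpha_{ju}\mathcal L_uh$ with*

$$|u|\le Cn^3,\qquad \sum_u|\alpha_{ju}|\le e^{Cn^4},$$

*such that $G_j=F_j'$ on $\Omega\cap\mathbb R$, where $F_j$ is holomorphic on $\Omega$ and*

$$\sup_\Omega|F_j-z_1^j|\le e^{-n^4}.$$

*Proof.* Let $F_0$ be a primitive of $h$ on $B$. Consider combinations of constants and the functions $F_0\circ\varphi_u$, where $u$ is a concatenation of the two words from Lemma 2. On the real axis, $(F_0\circ\varphi_u)'=\pm\mathcal L_uh$. The *cost* of a combination is the sum of the absolute coefficients of its nonconstant terms. Norms below are supremum norms on $\Omega$.

*Extracting one power.* Fix $i$, omit that index, and let $TF=F\circ\varphi$. For $M\ge n$ and $1\le j\le n$, put

$$R_j=\prod_{0\le s\le M,\ s\ne j}\frac{T-\lambda^s}{\lambda^j-\lambda^s}.$$

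Each denominator has modulus at least $|\lambda|^n(1-|\lambda|)$. Thus $R_j$ multiplies costs and norms by at most $e^{CnM}$, and it lengthens words by at most $CM$.

Let $F=\sum_sa_sz^s$ near $p$. We claim that

$$\|R_jF-a_jz^j\|\le e^{CnM}\theta^{M^2}\|F\|. \tag{3.1}$$

The operator $R_j$ fixes $z^j$ and annihilates the other powers up to $M$. By Cauchy's estimates, the remainder $F-\sum_{s\le M}a_sz^s$ has norm at most $C^M\|F\|$. It vanishes to order $M+1$ at $p$.

Functions vanishing to this order form a $T$-invariant subspace. Since $\varphi(\Omega)$ is relatively compact in $\Omega$, Schwarz's lemma gives $\|T\|\le\kappa^{M+1}$ there, for a fixed $\kappa\in[|\lambda|,1)$. On this subspace $\|T-\lambda^s\|\le2\kappa^s$. Multiplying these bounds proves (3.1).

*Raising the degree.* Since $h(p_i)>0$, applying (3.1) to $F_0$ approximates each of $z_1,z_2$. The cost is at most $e^{CnM}$ and the error at most $e^{CnM}\theta^{M^2}$.

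Suppose all powers up to $j<n$ of both coordinates have approximations with cost at most $K$ and error at most $\eta$. By Lemma 2,

$$z_2-z_2(p_1)=\beta z_1+\alpha z_1^2+\cdots,\qquad \alpha\beta\ne0 .$$

The binomial formula approximates $(z_2-z_2(p_1))^j$ with cost $C^jK$ and error $C^j\eta$. The coefficient of $z_1^{j+1}$ in this function is $j\alpha\beta^{j-1}$, of modulus at least $C^{-j}$.

Apply $R_{j+1}$ for $\varphi_1$ and divide by this coefficient. We obtain $z_1^{j+1}$ with

$$\text{cost}\le e^{CnM}K,\qquad \text{error}\le e^{CnM}(\eta+\theta^{M^2}).$$

The same argument at $p_2$ gives $z_2^{j+1}$.

After $n$ rounds, the cost is at most $e^{Cn^2M}$, the error at most $ne^{Cn^2M}\theta^{M^2}$, and the word length at most $CnM$. Take $M$ to be a sufficiently large multiple of $n^2$. ∎

### 3.4 Proof of Theorem 1

Suppose $\dim\mathcal S<\infty$. The conditional densities $\mathcal L_u\rho/P(u)$ then lie in a compact subset of $L^1$, so they are uniformly integrable. Hence there is $\delta>0$ such that

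$$\Pr\{\operatorname{dist}(x_0,\partial D_{u_n})\ge\delta\}\ge\tfrac12\qquad\text{for all }n .$$

These events decrease, so their intersection has probability at least $1/2$. Together with the fact on inverse branches, this shows that some interval with rational endpoints is a base. Its function $h$ belongs to the closed space $\mathcal S$.

If $f$ is not exceptional, Lemma 3 gives $G_1,\dots,G_n\in\mathcal S$. The coefficients of $z_1,\dots,z_1^n$ in $F_1,\dots,F_n$ form a matrix within $C^ne^{-n^4}$ of the identity. Thus the $G_j$ are linearly independent for every large $n$, a contradiction.

It remains to examine exceptional maps. The substitution $x=\cos\pi t$ turns $f$ into a sawtooth map of $[0,1]$ with slopes $\pm\deg f$. Every subinterval eventually covers $[0,1]$, and Lebesgue measure is the only absolutely continuous invariant probability. In this coordinate,

$$\mathcal L_u\rho=(\deg f)^{-|u|}\,\mathbf 1_{D_u}. \tag{3.2}$$

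Apart from $0$ and $1$, the endpoints of the $D_u$ are exactly the forward images of the thresholds. These step functions span a finite-dimensional space if and only if there are finitely many endpoints. A sawtooth orbit is finite if and only if its starting point is rational.

In that case the threshold orbits cut $[0,1]$ into finitely many intervals, each mapped affinely onto a union of them. The sequence of these intervals is a Markov chain, and the observed label is a function of its state. ∎

## 4 The Effective Dimension of Typical Logistic Maps

### 4.1 The Critical Orbit

Throughout this section $f$ is logistic and the quantizer is binary. Put $c_0=1/2$ and $c_n=f^n(c_0)$.

For an integer $A\ge1$, let $\mathcal P_A$ consist of the chaotic parameters $\mu\in[2,4-1/A]$ such that, for all $n\ge1$ and all words $u$,

$$|(f^n)'(c_1)|\ge\frac{e^{n/A}}A,\qquad |c_n-c_0|\ge\frac1{An^2}, \tag{4.1}$$

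$$|[u]|+P(u)\le Ae^{-|u|/A},\qquad \Big|\sum_{n\ge0}\frac1{(f^n)'(c_1)}\Big|\ge\frac1A . \tag{4.2}$$

Almost every chaotic parameter lies in some $\mathcal P_A$, by the following published results.

- Both conditions in (4.1) hold, for some $A$, at almost every parameter without an attracting cycle [1, Theorems A and B]. The first is the Collet–Eckmann condition.
- That condition implies that cylinder lengths decrease exponentially [18]. It also implies that the absolutely continuous invariant probability is unique, with density in $L^p$ for $p<2$ [19]. Hölder's inequality gives the bound on $P(u)$.
- For a quadratic polynomial, the series in (4.2) is nonzero whenever it converges absolutely [17].

Fix $\mu\in\mathcal P_A$. All critical values of all iterates are real. Hence every $\varphi_u$ extends injectively to $D_u\cup(\mathbb C\setminus\mathbb R)$.

We next recall the combinatorics of Hofbauer's construction [12]. A word is *critical* if its cylinder has $c_0$ as an endpoint. There are two critical words $s_k^\pm$ of each length $k\ge1$. Their cylinders $Z_k^\pm$ lie to the right and left of $c_0$ and are mirror images. They have a common image $D_k$, with $c_k$ as an endpoint.

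Each cell maps onto $(0,c_1)$. Thus, if $[av]$ is nonempty, either $D_{av}=D_v$ or $av$ is critical. Define the *age* of a nonempty word as the length of its longest critical suffix. It follows that

$$D_u=D_{\operatorname{age}(u)}\qquad\text{whenever }[u]\ne\emptyset . \tag{4.3}$$

The probability that some past word longer than $n$ is critical is at most $C\theta^n$. So $D_{u_n}$ almost surely stabilizes at an open interval containing $x_0$, and a base exists. The same estimate gives $\|h_n-h\|_1\le C\theta^n$. Thus $h$ is accessible. Since $\mu<4$, the map is not exceptional, and Lemma 3 applies.

### 4.2 Separating the Critical Orbit

The lower bound needs many well-separated points $c_k$. Let $\kappa_k$ be the label of $c_k$. Call $k$ *fresh* if the block of $\lceil\sqrt k\rceil$ labels starting at $k$ does not also start at an earlier positive index.

If $k$ is fresh and $1\le k'<k$, then $c_{k+i}$ and $c_{k'+i}$ lie on opposite sides of $c_0$ for some $i<\lceil\sqrt k\rceil$. Since $|f'|\le4$, (4.1) gives

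$$|c_k-c_{k'}|\ge e^{-C\sqrt k}. \tag{4.4}$$

**Lemma 4.** *For almost every $\mu\in\mathcal P_A$ and all sufficiently large $N$, at least $N/(16A)$ of the indices $1,\dots,N$ are fresh.*

The proof combines the usual comparison of parameter and space derivatives [7, 15] with Lempel–Ziv counting [24].

*Proof.* We first show that a prefix of $(\kappa_k)$ nearly determines the parameter. Conjugate $f$ to $g_a(x)=x^2+a$ on $[-\mu/2,\mu/2]$, where $a=\mu/2-\mu^2/4$. This change of parameter is bi-Lipschitz on $[2,4]$.

Take two parameters in $\mathcal P_A$, with $\delta=|a'-a|>0$ small in terms of $A$. Let $b_n,b_n'$ be their critical orbits, and put $e_n=b_n'-b_n$. The recursion $e_{n+1}=(2b_n+e_n)e_n+e_1$ gives

$$e_q=e_1\Lambda_{q-1}\sum_{i=0}^{q-1}\Lambda_i^{-1},\qquad \Lambda_i=\prod_{j=1}^i(2b_j+e_j).$$

Take $q=\lceil2A\log(1/\delta)\rceil$. Suppose $|e_j|\le q^{-4}$ for all $j\le q$. By (4.1), $\Lambda_i=(1+O(1/q))(f^i)'(c_1)$ uniformly for $i<q$. By (4.1) and (4.2), we then have $|e_q|\ge C^{-1}\delta e^{q/A}\ge1/(C\delta)$, a contradiction. Hence $|e_j|>q^{-4}$ for some $j\le q$.

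Choose $s=O(\log q)$ so that all length-$s$ cylinders of $g_a$ are shorter than $q^{-4}$. The point $b_j'$ lies in $[-\mu/2,\mu/2]$, since $|b_j'|\le|a'|<\mu/2$ for small $\delta$.

For $i<s$, the point $g_a^i(b_j')$ is within $5^i\delta$ of $b_{j+i}'$. By (4.1) they have the same sign. As $b_j$ and $b_j'$ lie in different length-$s$ cylinders, the two critical label sequences differ by time $j+s\le2q$.

Dividing the parameter range into finitely many short intervals, we conclude that the parameters in $\mathcal P_A$ with a prescribed prefix $\kappa_1\cdots\kappa_N$ have outer measure at most $Ce^{-N/(4A)}$.

Now suppose at most $\gamma N$ indices up to $N$ are fresh, where $\gamma=1/(16A)$. Encode the labels from left to right:

- At a fresh index, record its label and advance by one.
- At any other index $k$, record an earlier occurrence of its block and advance by $\lceil\sqrt k\rceil$.

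This determines the prefix, since overlapping blocks can be copied one symbol at a time. Each step of the second kind increases $\sqrt k$ by more than $1/3$, so there are at most $3\sqrt N$ such steps. For large $N$, the number of possible prefixes is at most

$$3^{\gamma N+3\sqrt N+1}N^{3\sqrt N}\le e^{2\gamma N}.$$

The corresponding parameters have outer measure at most $Ce^{-N/(8A)}$. The Borel–Cantelli lemma finishes the proof. ∎

### 4.3 The Lower Bound

Fix a parameter for which Lemma 4 holds.

*Moving the polynomials to $c_0$.* Preimages of $c_0$ are dense. Hence some branch $\varphi_v$ maps a small disc around $c_0$ into $\Omega$. On this disc put

$$\zeta=z_1\circ\varphi_v-z_1(\varphi_v(c_0)).$$

Apply $\mathcal L_v$ and the binomial formula to Lemma 3. For large $n$ we obtain combinations $G_1,\dots,G_n$, with word lengths $O(n^3)$ and costs $e^{O(n^4)}$, whose local primitives are within $e^{-n^3}$ of $\zeta,\dots,\zeta^n$.

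Let $\eta\le e^{-n^3}$ and $c_0<y_1<\cdots<y_n\le c_0+\eta$. In terms of divided differences,

$$\det[G_j(y_i)]=\prod_{i<i'}(y_{i'}-y_i)\,\det\big[G_j[y_1,\dots,y_i]\big].$$

By Cauchy's formula, the last matrix differs entrywise by at most $C^ne^{-n^3}$ from the matrix of the first $n$ Taylor coefficients of the $(\zeta^j)'$ at $c_0$. That matrix is triangular, with diagonal entries $j\zeta'(c_0)^j$ and all entries bounded by $C^n$. For large $n$, the last determinant therefore has constant sign and modulus at least $e^{-Cn^2}$.

Choose $n$ intervals $Y_i\subset(c_0,c_0+\eta]$, each of length $\eta/(2n)$ and separated by that distance. Integration over $Y_1\times\cdots\times Y_n$ gives

$$\Big|\det\Big[\int_{Y_i}G_j\Big]\Big|\ge e^{-Cn^2}\Big(\frac\eta{2n}\Big)^{n^2}. \tag{4.5}$$

*One block for each fresh index.* For fresh $k\in[L^{4/5},L^{9/10}]$, use this construction with

$$n=n_k=\lfloor L/k\rfloor,\qquad \eta=8^{-k}.$$

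For large $L$, the number $n_k$ is large, $n_k^3\le k$, and $n_k^4\le L$. By (4.1) and $|f'|\le4$, the interval $(c_0,c_0+\eta]$ lies in $Z_k^+$. Define

$$g_{k,j}=\mathcal L_{s_k^+}G_j,\qquad E_{k,i}=f^k(Y_i).$$

The functions $g_{k,j}$ vanish outside $D_k$, and the intervals $E_{k,i}$ lie within $2^{-k}$ of $c_k$. Moreover $\int_{E_{k,i}}g_{k,j}=\int_{Y_i}G_j$. By (4.5), this block has determinant of modulus at least $e^{-CLn_k}$.

*Assembling the blocks.* Lemma 4 and partial summation give

$$\sum_{k\ \mathrm{fresh},\ L^{4/5}\le k\le L^{9/10}}n_k\ge C^{-1}L\log L .$$

Divide these indices according to whether $c_k$ is the left or the right endpoint of $D_k$, and keep the class with the larger sum. Suppose it is the left class; the other case is symmetric.

If $c_k<c_{k'}$, their distance is at least $e^{-C\sqrt L}$ by (4.4), which exceeds $2^{-k}$. Thus $g_{k',j}$ vanishes on every $E_{k,i}$. Ordered by the positions of the $c_k$, the matrix

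$$\Big[\int_{E_{k,i}}g_{k',j}\Big]$$

is block triangular. Its order $r$ lies between $C^{-1}L\log L$ and $L^2$, and its determinant has modulus at least $e^{-CLr}$.

By Proposition 2, for every admissible quantizer there is $d\le CL$ with

$$\sigma_{\lceil C^{-1}L\log L\rceil}(V_d)\ge e^{-CL}.$$

The singular values of $V$ dominate those of $V_d$. Taking $L$ proportional to $n/\log n$ proves the bound on $\sigma_n$. Taking $L$ to be a small multiple of $\log(1/\varepsilon)$ and applying Proposition 1 proves the bound on $m(\varepsilon)$ and its likelihood version. This proves Theorem 2(a). ∎

### 4.4 The Upper Bound

We construct a space $S\subset L^1$ of dimension $O(L\log L)$ such that

$$\sum_{|u|=n}\operatorname{dist}_{L^1}(\mathcal L_u\rho,S)\le2e^{-L}\qquad\text{for all }n. \tag{4.6}$$

Two estimates are needed.

*Taylor approximation.* Suppose $\varphi_u$ is holomorphic on a disc of radius $R$ centred in $D_u$, and let $s\le1/4$. By Koebe's theorem and Cauchy's estimates, on the concentric real interval of radius $sR$ there is a polynomial $p$ of degree less than $N$ with

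$$\big||\varphi_u'|-p\big|\le C(2s)^N|\varphi_u'|. \tag{4.7}$$

*Average recurrence.* Let $\delta_j$ be the distance from $c_0$ to the nearer endpoint of $D_j$. We claim that

$$\delta_j\ge\frac1{Cj^2},\qquad \sum_{j\le n}\log\frac1{\delta_j}\le Cn . \tag{4.8}$$

One endpoint of $D_j$ is $c_j$. The other is $f^j(y)$, where $y$ is the outer endpoint of $Z_j^+$. If $y=1$, this image is $0$. Otherwise $f^s(y)=c_0$ for a unique $s<j$, and $y$ is the outer endpoint for consecutive indices beginning with $s+1$.

So the second endpoints consist of initial zeros followed by runs of the form $c_1,c_2,\dots,c_r$. The first bound now follows from (4.1). Also,

$$\prod_{i\le r}2\mu|c_i-c_0|=|(f^r)'(c_1)|\ge1/A,$$

whence $\sum_{i\le r}\log(1/|c_i-c_0|)\le Cr$. Apply this to the first endpoints and to each run to obtain the second bound.

*Discarding rare words.* Put $K=\lceil C_1L\rceil$. Call a word of length $n>2K$ with nonempty cylinder *tame* if each prefix $u'$ of length at least $n-2K$ has age at most $K$, and $D_{u'}$ has neither $0$ nor $1$ as an endpoint.

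By stationarity and (4.2), the age condition fails with probability at most $CK\theta^K\le e^{-L}$, if $C_1$ is large. Since $\mu<4$, the endpoint condition fails only when $[u']$ itself touches $0$ or $1$. The probability of this tends to zero as $n\to\infty$.

Let $u$ be tame, with age $k$. Write $u=u's_k^\pm$, and let $j$ be the age of $u'$. By (4.3), $D_j\supset Z_k^\pm$, and

$$\mathcal L_u1=\mathcal L_{s_k^\pm}|\varphi_{u'}'| .$$

We approximate this function with pointwise relative error $e^{-L}$. There are three cases.

**Case 1: $|Z_k^\pm|\le\delta_j^2/16$.** Apply (4.7) on the disc of radius $\delta_j$ around $c_0$. Here $2s\le|Z_k^\pm|^{1/2}/2\le\theta^k$, so degree $O(L/k)$ suffices.

Let $S_k$ be spanned by the images of such polynomials under $\mathcal L_{s_k^+}$ and $\mathcal L_{s_k^-}$. Then

$$\dim S_k\le CL/k,\qquad \sum_{k\le K}\dim S_k\le CL\log L .$$

By (4.2) and (4.8), this case always applies when $k\ge k_0=\lceil C_2\log K\rceil$, for a large constant $C_2$. If it does not apply, then

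$$k\le C\log(1/\delta_j). \tag{4.9}$$

**Case 2: Case 1 fails and $j\ge k_0$.** Then Case 1 applies to $u'$, because tameness also bounds the age of the word preceding its longest critical suffix. Positive operators preserve pointwise relative error, so $\mathcal L_u1$ is approximated in $\mathcal L_{s_k^\pm}S_j$.

By (4.9), (4.8) and partial summation, all these spaces have total dimension at most

$$C\sum_{j\le K}\frac Lj\log\frac1{\delta_j}\le CL\log L .$$

**Case 3: Case 1 fails and $j<k_0$.** Now $k\le C\log k_0$. By tameness, the endpoints of $D_j$ are points $c_i$ with $1\le i\le j$, and each endpoint $y$ of $Z_k^\pm$ satisfies $f^s(y)=c_0$ for some $s<k$. Hence

$$|c_i-y|\ge4^{-s}|c_{i+s}-c_0|\ge k_0^{-C}.$$

Cut $Z_k^\pm$ into $O(\log k_0)$ intervals whose lengths decrease geometrically towards both ends. This can be done independently of $u$ so that each piece has length at most half its distance from $\partial D_j$.

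By (4.7), polynomials of degree $O(L)$ suffice on each piece. Their images, over all the relevant $k$, span a space of dimension $O(L\log^2k_0)=O(L\log L)$.

*Completing the proof.* Let $S$ be the sum of the spaces in the three cases. For $|u|=n$, the function $\mathcal L_u\rho_n$ is a multiple of $\mathcal L_u1$ with integral $P(u)$. By (2.2), the upper limit as $n\to\infty$ of the sum in (4.6) is at most $2e^{-L}$. That sum is nondecreasing in $n$, because $\mathcal L_u\rho=\sum_a\mathcal L_{au}\rho$. This proves (4.6).

Integrating over cylinders, we find that $V_d$ is within $2(d+1)^2e^{-L}$, in Frobenius norm, of a matrix of rank at most $\dim S$. Take $d=\lceil L\rceil$ and use (2.4). For large $L$,

$$\sum_{n>CL\log L}\sigma_n^2\le e^{-L/C}.$$

This gives the bound on $\sigma_n$. Proposition 1(2) gives the bound on $m(\varepsilon)$, proving Theorem 2(b). ∎

## 5 The Benchmark at $\mu=4$

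We now prove Theorem 3. Use the coordinate $t$ defined by $\cos\pi t=1-2x$, in which $f$ is the tent map. For $\ell=2,4$, all thresholds have rational $t$, so Theorem 1 gives finite dimension.

*Upper bound.* By (3.2), the functions $\mathcal L_u\rho$ with $|u|\le d$ are step functions with at most $(\ell-1)d$ possible jumps in total. Hence $\operatorname{rank}V_d\le(\ell-1)d+1$. Now apply (2.4) and Proposition 1(2).

*Lower bound.* Let $\ell\ge6$. By Proposition 2, it suffices to work with the two thresholds $x=1/\ell$ and $x=1/2$. The first has coordinate $t_0$ with

$$\cos\pi t_0=1-2/\ell\in(1/2,1).$$

If $t_0$ were rational, $2\cos\pi t_0$ would be a rational algebraic integer strictly between $1$ and $2$. So $t_0$ is irrational.

The number $e^{i\pi t_0}$ is algebraic. A nonzero integer linear form in fixed logarithms of algebraic numbers, with coefficients bounded by $B\ge2$, has modulus at least $B^{-C}$ [2, Theorem 3.1]. Applied to $i\pi t_0$ and $i\pi$, this gives

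$$\operatorname{dist}(qt_0,\mathbb Z)\ge(2q)^{-C},\qquad q\ge1 .$$

The tent iterates satisfy $t_k\equiv\pm2^kt_0\pmod2$. For a large integer $L$, the points $0,1,t_1,\dots,t_L$ are therefore separated by some $\delta\ge e^{-CL}$.

For each $1\le k\le L$, choose a word $v_k$ of length $k$ whose cylinder has endpoint $t_0$. The interval $D_{v_k}$ has endpoint $t_k$, and its other endpoint is also in this separated set. Keep at least half of the indices, so that $t_k$ is always the left endpoint or always the right endpoint.

Let $E_k\subset D_{v_k}$ be the interval of length $\delta/2$ adjacent to $t_k$. Ordered by position, the matrix $[\int_{E_k}\mathcal L_{v_{k'}}\rho]$ is triangular, with diagonal entries $2^{-k-1}\delta\ge e^{-CL}$.

Proposition 2, with $h=\rho$, gives $\sigma_{\lceil L/4\rceil}(V_d)\ge e^{-CL}$ for some $d\le CL$. Proposition 1 completes the proof. ∎

## 6 Conclusion

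For admissibly quantized chaotic polynomial maps, exact finite-dimensional OOMs occur only in the Chebyshev case, where a finite HMM then exists as well. Infinite dimension can nevertheless be inexpensive. Accuracy $\varepsilon$ in word probabilities costs $\Theta(\log(1/\varepsilon))$ dimensions for the ten-cell benchmark of [23]. For almost every chaotic logistic parameter, with the binary quantizer, it costs $\Theta(\log(1/\varepsilon)\log\log(1/\varepsilon))$. The usual benchmark is thus asymptotically easier than a typical chaotic member of its family.

Several questions remain open. We have not treated quantizers that omit a critical point. The matching upper bound in Theorem 2 is proved only for the binary quantizer, and our upper bounds do not ensure nonnegative probabilities. Finally, we have not determined the leading constant. Counting Taylor coefficients suggests $\log\sigma_n\sim-\chi n/(2\log n)$ for the binary quantizer at typical parameters, where $\chi$ is the Lyapunov exponent. This is a conjecture, and proving it by our method would require a much smaller cost in Lemma 3.
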